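# A short proof for the empty-ball test of the convexity of a support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a uniform sample from an unknown set $S\subset\mathbb R^d$, Aaron tests the convexity of $S$ with the largest empty ball centred in the convex hull of the sample. Her main theorem shows that the test is consistent, bounds its $p$-value, and gives an almost sure convergence speed for a plug-in estimator of that bound. We give a short elementary proof of the whole theorem. If balls of radius $R$ around the observations cover a convex $S$, then the convex hull contains a copy of $S$ shrunk by a factor $1-O(R)$. This one deterministic inclusion controls both estimated quantities. No theory of random polytopes and no covering of the boundary is needed.

**key words:** density support, convexity, covering number, dilation.

# 1 Introduction, notation and hypotheses

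## 1.1 Introduction

Let $\mathcal X_n$ be a uniform sample from a set $S\subset\mathbb R^d$. A point of the convex hull that lies far from every observation is evidence that $S$ is not convex. Theorem 1 of Aaron [1] turns this into a test, and our aim is a simpler proof of that theorem. Its variants in [1], for interior balls and for unknown densities, are not discussed.

The closest earlier work is the following.

- In [1] the theorem is deduced from four lemmas and eight corollaries. The proof uses one net argument in $S$, another in inner parallel sets of $S$, and a covering of the boundary layer at two scales. It also invokes a boundary lemma of Penrose and a theorem of Bárány, Schütt and Reitzner on random polytopes. We know of no other proof of the plug-in statement.
- Cuevas and Rodríguez-Casal [3] bound the covering radius of the sample almost surely, and Penrose [8] finds its exact asymptotics by treating the interior and the boundary separately (see also [9]). Dümbgen and Walther [5] give almost sure rates for the convex hull. These results bear on the behaviour of the test under the null hypothesis, but they do not include the comparison of covering numbers that the plug-in statement requires.
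- Aaron, Cholaquidis and Fraiman [2] calibrate a related test through Janson's limit law for maximal spacings [6]. Delicado, Hernández and Lugosi [4] build a decision rule from midpoints of pairs of observations.

We keep the classical union bound over a net [1, 3], since the $p$-value bound in the theorem is exactly that union bound. The simplification lies in the geometry, where dilates of $S$ replace parallel sets and boundary coverings. The part of $S$ missed by the hull lies between two dilates of $S$, and the volume of such a shell is known exactly. The resulting Lemma 3 replaces the second net argument, the two-scale covering and the random polytope theorem. Another dilation gives the boundary estimate (Lemma 1).

Several standard devices are borrowed: Rådström's cancellation of convex sets [10], the volume bounds for covering numbers, and the subsequence trick as used in [8, 9]. Detecting non-convexity with just two observations is the idea behind [4].

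## 1.2 Hypotheses

The variables $X_1,X_2,\dots$ are independent and uniform on a closed set $S$ of finite positive volume. The set $S$ is their support, so every ball centred in $S$ has positive probability. We put $\mathcal X_n=\{X_1,\dots,X_n\}$, with $n\ge d+1$. If $S$ is convex, it is necessarily compact with non-empty interior.

## 1.3 Notations

We write $\mathcal B(x,r)$ for a closed ball, $\mathcal B=\mathcal B(0,1)$, $V$ for volume, and $\theta_d=V(\mathcal B)$. Further:

- $\mathcal H_n$ is the convex hull of $\mathcal X_n$;
- $R_n=\sup_{x\in S}\operatorname{dist}(x,\mathcal X_n)$ is the covering radius;
- $\rho_n=(\log n/n)^{1/d}$;
- $\nu(A,h)$ is the least number of balls of radius $h$, with centres in $A$, needed to cover $A$;
- $\displaystyle\alpha_S[r]=\inf_{x\in S,\ 0<s\le r}\frac{V(\mathcal B(x,s)\cap S)}{\theta_ds^d}$.

# 2 Test for convexity under uniform hypothesis

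The hypotheses to be tested are:

- $H_0$: $S$ is convex and $\partial S$ is of class $\mathcal C^2$;
- $H_1$: $S$ is not convex.

The test rejects $H_0$ for large values of

$$\delta(\mathcal X_n)=\max_{x\in\mathcal H_n}\operatorname{dist}(x,\mathcal X_n).$$

This is the empty-ball definition used in the proofs of [1], whose first formula for $\delta$ has the two sets interchanged.

For $\delta_0>0$ put $r_n=(\delta_0\log n/n)^{1/d}$. The bound on the $p$-value and its estimator are

$$p_n(\varepsilon)=\nu(S,\varepsilon r_n)\left(1-\frac{\theta_d\,\alpha_S[r_n]\,r_n^d(1-\varepsilon)^d}{V(S)}\right)^n,$$

$$\hat p_n(\varepsilon)=\nu(\mathcal H_n,\varepsilon r_n)\left(1-\frac{\theta_d\,r_n^d(1-\varepsilon)^d}{2V(\mathcal H_n)}\right)^n.$$

In [1] they are evaluated at the random point

$$\varepsilon_{0,n}=\frac{2V(\mathcal H_n)}{\theta_d\,n\,\delta(\mathcal X_n)^d}.$$

**Theorem 1.**

- *(i) Under $H_0$, almost surely,*
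$$\limsup_{n\to\infty}\frac{n\delta(\mathcal X_n)^d}{\log n}\le\frac{2V(S)}{\theta_d},$$
*and for every $\lambda>2$,*
$$\frac{n\delta(\mathcal X_n)^d}{\log n}\ge\frac{\lambda V(\mathcal H_n)}{\theta_d}\quad\text{for only finitely many }n.$$

- *(ii) Under $H_1$ there is a constant $d_S>0$ such that, almost surely, $\delta(\mathcal X_n)\le d_S$ for only finitely many $n$. Hence $n\delta(\mathcal X_n)^d/\log n\to\infty$ almost surely.*

- *(iii) Assume $H_0$ and fix $\delta_0>0$.*

  - *(iii-1) For every $n$ and every $\varepsilon\in(0,1]$,*
  $$P\left(\frac{n\delta(\mathcal X_n)^d}{\log n}\ge\delta_0\right)\le p_n(\varepsilon).$$
  - *(iii-2) There is a constant $C=C(S,\delta_0)$ such that almost surely, for all large $n$ and simultaneously for all $\varepsilon\in(0,1]$,*
  $$-C\le\frac{n^{1/d}}{(\log n)^{1+1/d}}\left(\frac{\hat p_n(\varepsilon)}{p_n(\varepsilon)}-1\right)\le0.$$
  - *(iii-3) Almost surely $0<\varepsilon_{0,n}<1$ for all large $n$, so that both statements apply with $\varepsilon=\varepsilon_{0,n}$.*

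*Remark:* This contains Theorem 1 of [1]. That theorem has $4$ in place of $2$ in (i), assumes a $\mathcal C^2$ boundary in (ii), and has an unspecified upper constant in (iii-2). The restriction on $\varepsilon$ is also made in [1, Corollary 3]. That corollary uses a second random value, $\varepsilon=2V(\mathcal H_n)/(\theta_d\delta_0\log n)$, which tends to $0$ and so is covered too.

# 3 Conclusion

Under $H_0$, the statistic and the errors in the estimated volume and covering number are all bounded deterministically in terms of $R_n$. Smoothness enters only through the estimate $\alpha_S[r]=\frac12-O(r)$. The proof also gives the sign of the plug-in error: $\hat p_n$ approximates $p_n$ from below.

# Appendix

## A Proof of Theorem 1

We assume $H_0$ everywhere except in the proof of (ii). The theorem is invariant under translations, and under dilations if $\delta_0$ is rescaled like a volume. We may therefore suppose that $\mathcal B\subset S$. By convexity,

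$$sS+h\mathcal B\subset(s+h)S\qquad(s,h\ge0).\tag{1}$$

For a bounded Borel set $A$ and $h>0$ we have

$$V(A)\le\theta_dh^d\,\nu(A,h)\le2^d\,V(A+h\mathcal B).\tag{2}$$

The first inequality is immediate. For the second, take a maximal subset of $A$ with mutual distances greater than $h$. The balls of radius $h$ around its points cover $A$, while those of radius $h/2$ are disjoint and lie in $A+h\mathcal B$.

### A.1 The bound on the probability (point (iii-1))

**Lemma 1.** *There is $K=K(S)$ such that $(1-Kr)^d\le2\alpha_S[r]\le1$ for $0<r\le1/K$.*

*Proof.* A supporting hyperplane at a boundary point gives the upper bound.

Let $q(x)=\inf\{t^2:t>0,\ x\in tS\}$ be the squared gauge of $S$, so that $S=\{q\le1\}$. The tangent hyperplanes of $\partial S$ support $S$ and so miss the origin. Hence rays from the origin cross $\partial S$ transversally, and $q$ is $\mathcal C^2$ off the origin by the implicit function theorem. Being positively homogeneous of degree $2$, $q$ is $\mathcal C^1$ on $\mathbb R^d$ and has a bounded Hessian off the origin. So there is $L\ge1$ with

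$$q(y+v)\le q(y)+\langle\nabla q(y),v\rangle+L\|v\|^2\qquad(y,v\in\mathbb R^d).$$

Put $K=L\max_{x\in S}\|x\|\ge L$. Given $x\in S$ and $0<s\le r$, let $y=(1-Ls^2)x$. Then $q(y)\le1-Ls^2$ and $\|x-y\|\le Ks^2$. Consequently the set

$$\{y+v:\ \|v\|\le s-Ks^2,\ \langle\nabla q(y),v\rangle\le0\}$$

lies in $S\cap\mathcal B(x,s)$. It contains a half-ball of radius $s(1-Kr)$, which gives the lower bound. □

**Lemma 2.** *For every $\delta_0>0$ and $\varepsilon\in(0,1]$, $P(R_n\ge r_n)\le p_n(\varepsilon)$.*

*Proof.* Cover $S$ with $\nu(S,\varepsilon r_n)$ balls of radius $\varepsilon r_n$ centred in $S$. If $R_n\ge r_n$, one of the centres is at distance at least $(1-\varepsilon)r_n$ from every observation. For a given centre this has probability at most $\bigl(1-\alpha_S[r_n]\theta_d(1-\varepsilon)^dr_n^d/V(S)\bigr)^n$. Sum over the centres. □

Since $\mathcal H_n\subset S$, we have $\delta(\mathcal X_n)\le R_n$, and (iii-1) follows.

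**Corollary 1.** *Almost surely, $\limsup_n nR_n^d/\log n\le2V(S)/\theta_d$.*

*Proof.* Take any $\delta_0>2V(S)/\theta_d$. Fix $\varepsilon\in(0,1)$ and $\gamma>0$ with $\theta_d\delta_0(1-\varepsilon)^d/(2V(S))>1+\gamma$. We have $\alpha_S[r_n]\to\frac12$ by Lemma 1, and $\nu(S,\varepsilon r_n)=O(n)$ by (2). Thus $p_n(\varepsilon)=O(n^{-\gamma})$.

Fix an integer $m>1/\gamma$. By Lemma 2 and the Borel–Cantelli lemma, almost surely $nR_n^d/\log n<\delta_0$ for all large $n$ of the form $k^m$. As $R_n$ is non-increasing and $(k+1)^m/k^m\to1$, the upper limit over all $n$ is at most $\delta_0$. Let $\delta_0$ decrease to $2V(S)/\theta_d$ along a sequence. □

### A.2 Convergence of the estimator (point (iii-2))

**Lemma 3.** *If $h>0$ and $t=R_n+h\le1$, then*

$$1-dR_n\le\frac{V(\mathcal H_n)}{V(S)}\le1\qquad\text{and}\qquad1-4^dt\le\frac{\nu(\mathcal H_n,h)}{\nu(S,h)}\le1.$$

*Proof.* We have $S\subset\mathcal H_n+R_n\mathcal B\subset\mathcal H_n+R_nS$. So every linear form $\ell$ satisfies $(1-R_n)\max_S\ell\le\max_{\mathcal H_n}\ell$. Since $\mathcal H_n$ is closed and convex,

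$$(1-R_n)S\subset\mathcal H_n\subset S.\tag{3}$$

Taking volumes gives the first claim.

Let $A=S\setminus\mathcal H_n$. By (1) and (3), every point within distance $h$ of $(1-t)S$ belongs to $\mathcal H_n$. Hence

$$A+h\mathcal B\subset(1+t)S\setminus(1-t)S.$$

This shell has volume $\bigl((1+t)^d-(1-t)^d\bigr)V(S)$, which is at most $2^dtV(S)$ by the binomial formula. Applying (2) to $A$ and then to $S$, we get

$$\nu(S,h)-\nu(\mathcal H_n,h)\le\nu(A,h)\le\frac{4^dt\,V(S)}{\theta_dh^d}\le4^dt\,\nu(S,h).$$

Finally, the nearest-point projection onto $\mathcal H_n$ is $1$-Lipschitz and fixes $\mathcal H_n$. It sends the centres of a covering of $S$ to those of a covering of $\mathcal H_n$, so $\nu(\mathcal H_n,h)\le\nu(S,h)$. □

We now prove (iii-2). By Corollary 1, almost surely $R_n\le(3V(S)/\theta_d)^{1/d}\rho_n$ for all large $n$. The rest is deterministic and uniform in $\varepsilon\in(0,1]$, with constants depending only on $S$ and $\delta_0$. Put

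$$w=\theta_dr_n^d(1-\varepsilon)^d\le\frac{\theta_d\delta_0\log n}{n},\qquad u=\frac{w}{2V(\mathcal H_n)},\qquad v=\frac{w\,\alpha_S[r_n]}{V(S)},$$

so that

$$\frac{\hat p_n(\varepsilon)}{p_n(\varepsilon)}=\frac{\nu(\mathcal H_n,\varepsilon r_n)}{\nu(S,\varepsilon r_n)}\left(1-\frac{u-v}{1-v}\right)^n.$$

By Lemma 3 the first factor lies between $1-O(\rho_n)$ and $1$. By Lemmas 1 and 3, for large $n$ we have $0\le v\le u\le\frac12$ and $u-v=O(w\rho_n)$. Bernoulli's inequality then places the second factor between $1-2n(u-v)=1-O(\rho_n\log n)$ and $1$. Therefore

$$1-C\rho_n\log n\le\frac{\hat p_n(\varepsilon)}{p_n(\varepsilon)}\le1,$$

which is (iii-2). □

### A.3 Note on the random parameter (point (iii-3))

This point is not verified in [1]. We use McDiarmid's inequality [7]: if a function $F$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $P(F\le EF-t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.

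Define $s_n$ by $\theta_ds_n^d=2V(S)/n$. Let $U_n$ be the fraction of the volume of $S$ lying at distance more than $s_n$ from $\mathcal X_n$. A ball of radius $s_n$ has probability at most $2/n$. So $EU_n\ge(1-2/n)^n$, and moving one observation changes $U_n$ by at most $2/n$. Hence $P(U_n\le EU_n-t)\le e^{-nt^2/2}$, and $\liminf U_n\ge e^{-2}$ almost surely by the Borel–Cantelli lemma.

On the other hand, $V(S\setminus\mathcal H_n)\to0$ almost surely, by Corollary 1 and Lemma 3. So for all large $n$ some point of $\mathcal H_n$ is at distance more than $s_n$ from $\mathcal X_n$. Then $\delta(\mathcal X_n)>s_n$, and $0<\varepsilon_{0,n}<1$. □

### A.4 Points (i) and (ii)

The first claim of (i) follows from $\delta(\mathcal X_n)\le R_n$ and Corollary 1. The second follows from the first, because $V(\mathcal H_n)\to V(S)$ almost surely.

For (ii), assume $H_1$. Choose $x,y\in S$ and $t\in(0,1)$ with $z=tx+(1-t)y\notin S$, and put $d_S=\operatorname{dist}(z,S)/3>0$. The balls $\mathcal B(x,d_S)$ and $\mathcal B(y,d_S)$ have positive probability, so almost surely they contain observations $X_i$ and $X_j$ respectively. For all $n\ge\max(i,j)$, the point $tX_i+(1-t)X_j$ lies in $\mathcal H_n$ and within $d_S$ of $z$. Its distance from $S$, and hence from $\mathcal X_n$, is at least $2d_S$. Thus $\delta(\mathcal X_n)>d_S$ for all these $n$. □
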